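# Which Sets Are Efficient in Multiple Objective Median Problems with a Line Barrier?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiple Objective Median Problem with a line barrier splits into finitely many convex problems, but its efficient set may be disconnected. In this paper we ask which sets can occur as the efficient set. If distances are measured by a norm that is not a block norm, then every nonempty finite subset of the plane occurs, for any number of criteria and a suitably placed barrier with only three passages. The objective vectors can be prescribed up to a common translation, provided that none dominates another. For a block norm and any fixed numbers of criteria and passages, some finite set does not occur. For the Euclidean norm and a barrier given in advance, all nonempty finite subsets of some disc occur if and only if there are at least three passages. We also show that, up to additive constants, the objective functions of all problems with $N$ passages are uniformly dense in the continuous functions on a disc if and only if $N\ge3$ and the norm is not a block norm.

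## 1 Introduction

Rivers, motorways and borders can be crossed only at a few points, and this changes the travel distances on which a locational decision depends. Median problems with barriers were studied in [5] for a circular barrier, in [10] for the Manhattan metric, in [1] for polygonal barriers and in [3] for block norms, i.e. norms whose unit ball is a polygon. See e.g. [8] for an overview and [6] for recent algorithmic work.

Line barriers with passages were treated in [7] for one criterion and by Klamroth and Wiecek [9] for several criteria. In [9] the problem is reduced to finitely many convex subproblems. It is also pointed out there that the efficient set need not be connected, in contrast to the convex case [16]. This leaves open how much convex structure survives, and in particular *which sets can be efficient sets*. To our knowledge this question has not been posed. The nearest statement we know is Slater's theorem that every graph is the median of some graph [14]. There a whole network may be designed, whereas our barrier is a line with three gaps.

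Let $L$ be a line with passages $P_1,\dots,P_N\in L$, $N\geq 1$, in consecutive order, and let $\mathcal B=L\setminus\{P_1,\dots,P_N\}$. As in [9], new and existing facilities may lie anywhere in the union $F$ of the two closed half-planes $F^1,F^2$ bounded by $L$. A point of $\mathcal B$ counts as two locations, one on each bank. A norm $\|\cdot\|$ induces the shortest path metric

$$d(X,Y)=\begin{cases}\|X-Y\| & \text{if } X,Y \text{ lie in the same half-plane,}\\ \min_n\big(\|X-P_n\|+\|P_n-Y\|\big)&\text{otherwise.}\end{cases}\tag{1}$$

A *Median function* is a finite sum of functions $d(\cdot,E)$ with positive weights. The problem with the classification $1/P/\mathcal B_L/d_{\mathcal B_L}/Q-\sum$ is

$$\min_{X\in F}\ [f_1(X),\dots,f_Q(X)],\qquad f_q(X)=\sum_{m=1}^M w_{q,m}\,d_q(X,Ex_m),\quad w_{q,m}>0, \tag{2}$$

where $d_q$ is induced by the norm of criterion $q$. We allow $Q=1$.

A vector *dominates* another if it is componentwise not larger and the two differ. Locations are compared through $f=[f_1,\dots,f_Q]$, and $\mathcal X_E$ is the set of locations that are not dominated. Since level sets are compact, every other location is dominated by a point of $\mathcal X_E$.

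In Section 2 we show that, for a norm that is not a block norm, a Median function with three passages can imitate any smooth function on a disc. Section 3 derives the results on efficient sets. Section 4 shows what fails for block norms and for two passages. An example is given in Section 5, and Section 6 contains the conclusions.

## 2 General Results

We write $|\cdot|$ for the Euclidean norm. For a function $u$ on a compact convex set $B$, let $[u]_B$ be the sum of $\max_B|u|$ and the Lipschitz constant of $u$ on $B$ with respect to $\|\cdot\|$. Two known facts will be used.

**(A)** If finite convex functions $u_j$ on $\mathbb R$ or $\mathbb R^2$ converge pointwise to a differentiable function $u$, then $[u_j-u]_B\to0$ for every compact convex $B$ [13, Theorems 10.8, 24.5 and 25.5].

**(B)** Every norm in the plane can be written as

$$\|X\|=\int_{[0,\pi)}|\langle X,\theta_t\rangle|\,d\sigma(t),\qquad \theta_t=(\cos t,\sin t), \tag{3}$$

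with a finite positive measure $\sigma$ [2].

By (3), each extreme point of the unit ball is orthogonal to $\theta_t$ for some $t$ in the support of $\sigma$. The norm is differentiable at the nonzero points orthogonal to $\theta_t$ if and only if $\sigma(\{t\})=0$. It is a block norm if and only if the support is finite.

Let the origin $O$ lie in the interior of $F^1$.

**Assumption 1** *The norm is not a block norm. There are three consecutive passages, denoted by $P_1,P_2,P_3$, at which the norm is differentiable, and each of the open angles $P_1OP_2$ and $P_2OP_3$ contains at least two extreme points of the unit ball.*

A norm that is not a block norm has infinitely many extreme points and is differentiable outside countably many rays. Hence some barrier with three passages satisfies Assumption 1. For strictly convex norms only differentiability has to be checked, so one barrier serves finitely many of them. For the Euclidean norm, every barrier with $N\ge3$ satisfies the assumption.

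Let $g_n$ be the gradient of the norm at $P_n$, and let $v_n=g_{n+1}-g_n$ for $n=1,2$. The idea is as follows. Facilities beyond the barrier produce concave functions of $\langle v_1,X\rangle$ and $\langle v_2,X\rangle$. These can cancel the convex function produced by a cloud of facilities around $O$. A large multiple of this nearly constant combination then turns negative weights within the cloud into positive ones. The first lemma determines the shape of the cloud.

**Lemma 1** *Under Assumption 1, the vectors $v_1,v_2$ are linearly independent, and there are a symmetric positive definite matrix $A$ and numbers $a_1,a_2>0$ such that*

$$\Phi(X):=\int\frac{\langle X,\theta_t\rangle^2}{|A\theta_t|}\,d\sigma(t)=a_1\langle v_1,X\rangle^2+a_2\langle v_2,X\rangle^2 . \tag{4}$$

**Proof:** After a rotation and possibly reversing the order of the passages, $P_n$ is a positive multiple of $(-\sin t_n,\cos t_n)$ with $0<t_1<t_2<t_3<\pi$. Differentiating (3) gives

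$$g_n=\int\operatorname{sgn}(t-t_n)\,\theta_t\,d\sigma(t),\qquad v_n=-2\int_{(t_n,t_{n+1})}\theta_t\,d\sigma(t).$$

The interval $(t_n,t_{n+1})$ contains two points of the support of $\sigma$. Thus $-v_n$ is a positive multiple of some $\theta_{\tau_n}$, where $\sigma$ has mass in both $(t_n,\tau_n)$ and $(\tau_n,t_{n+1})$. In particular, $v_1$ and $v_2$ are independent.

Write $\theta_t=\alpha(t)v_1+\beta(t)v_2$. Then $\alpha\beta>0$ on $(\tau_1,\tau_2)$ and $\alpha\beta<0$ on $(t_1,\tau_1)$, and both intervals have positive measure. Expanding the square in (4), we see that it suffices to find a zero of

$$J(A)=\int\frac{\alpha(t)\beta(t)}{|A\theta_t|}\,d\sigma(t).$$

Choose a closed interval $I\subset(\tau_1,\tau_2)$ with $\sigma(I)>0$. Halving it repeatedly and keeping the heavier half gives nested closed intervals $I_j$ with $\sigma(I_j)/|I_j|\ge\sigma(I)/|I|$. Let $t_0$ be their common point. The integral of $1/|t-t_0|$ over every $I_j$ is at least $\sigma(I)/|I|$, so the integral over $I$ is infinite.

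Now let $A$ have eigenvalue $\varepsilon$ on $\theta_{t_0}$ and eigenvalue $1$ on the orthogonal direction. Then $|A\theta_t|$ decreases to $|\sin(t-t_0)|$ as $\varepsilon\to0$. The positive part of $J(A)$ tends to infinity, while the negative part stays bounded. Hence $J$ takes a positive value. The same argument with $I\subset(t_1,\tau_1)$ gives a negative value. Since $J$ is continuous on the convex set of positive definite matrices, it has a zero. □

For a density $\rho$ of arbitrary sign let $T\rho(X)=\int\|X-E\|\rho(E)\,dE$. The next lemma combines two standard arguments, the one for the density of ridge functions [11] and the one for metrics of strong negative type [12].

**Lemma 2** *Suppose that the norm is not a block norm. Let $B$ be compact and convex, $\varphi\in C^1(\mathbb R^2)$ and $\varepsilon>0$. Then there are a constant $c$ and a bounded density $\rho$, supported within Euclidean distance $2$ of $B$, with $[T\rho+c-\varphi]_B<\varepsilon$.*

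**Proof:** Let $B^+$ be the closed $1$-neighbourhood of $B$. Suppose that a signed measure $\nu$ on $B^+$ annihilates the constants and all functions $\|\cdot-E\|$ with $E\in B^+$. With $V_t(s)=\nu\{X:\langle X,\theta_t\rangle\le s\}$ we have

$$\iint|\langle X-Y,\theta_t\rangle|\,d\nu(X)\,d\nu(Y)=-2\int V_t(s)^2\,ds\le0 .$$

The left side is continuous in $t$, and its integral with respect to $\sigma$ vanishes by (3). Hence $V_t=0$ for every $t$ in the infinite support of $\sigma$. For each $k$, the corresponding powers $\langle X,\theta_t\rangle^k$ span the homogeneous polynomials of degree $k$. So $\nu$ annihilates all polynomials, and $\nu=0$.

By the Hahn–Banach theorem, $\varphi$ is a uniform limit on $B^+$ of functions $u=c+\sum_j\lambda_j\|\cdot-E_j\|$ with $E_j\in B^+$. Choose a mollifier $\kappa$ supported in the unit disc with $[\varphi*\kappa-\varphi]_B<\varepsilon/2$. If $u$ is close enough to $\varphi$, then $[(u-\varphi)*\kappa]_B<\varepsilon/2$. Finally, $u*\kappa=c+T\rho$ with $\rho=\sum_j\lambda_j\kappa(\cdot-E_j)$. □

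In the Euclidean case the representation can be made exact. The proof is given in the appendix.

**Lemma 3** *Let the norm be Euclidean and let $B$ be a closed ellipse centred at $O$. There are a disc $B'$ and a constant $C_B$ such that every $z\in C^4(B)$ equals $T\rho+c$ on $B$ for some constant $c$ and some $\rho$ supported in $B'$ with $\sup|\rho|\le C_B\|z\|_{C^4(B)}$.*

We now build the nearly constant combination. Fix a closed disc $D$ centred at $O$. In the rest of this section the barrier is the dilate $R\mathcal B$ with $R$ large. The symbols $F^1$, $F^2$ and $d$ refer to this barrier, and $\delta(X)=d(O,X)$.

*The cloud.* Let $B_r=\{AZ:|Z|\le r\}$. Let $\omega_r$ be the image under $A$ of the measure with density $\frac1\pi(r^2-|Z|^2)^{-1/2}$ on $|Z|<r$. It has mass $2r$, and its density is bounded below by a positive constant on $B_r$.

The density $\frac1\pi(r^2-|Z|^2)^{-1/2}$ integrates to $1$ over every chord of the disc, a classical form of Archimedes' theorem on the sphere. Hence the image of $\omega_r$ under $\langle\cdot,\theta_t\rangle$ has the constant density $1/|A\theta_t|$ on $[-r|A\theta_t|,r|A\theta_t|]$. For $R$ so large that $B_r$ lies in the interior of $F^1$, it follows from (3) that

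$$H(X):=\int\big(d(X,E)-\|E\|\big)\,d\omega_r(E)\quad\text{satisfies}\quad H=\Phi\ \text{ on }B_r. \tag{5}$$

*The facilities beyond the barrier.* Define

$$\ell_n(X)=\|X-RP_n\|-\|RP_n\|,\qquad \Delta_n=\ell_n-\ell_{n+1},$$
$$e_n(X)=\ell_n(X)+\ell_n(-X)+\ell_{n+1}(X)+\ell_{n+1}(-X).$$

As $R\to\infty$, $\ell_n$ tends to $-\langle g_n,\cdot\rangle$. By (A), for every compact convex $B$,

$$[\Delta_n-\langle v_n,\cdot\rangle]_B\to0,\qquad [e_n]_B\to0 . \tag{6}$$

Fix $b>\max_{X\in D}|\langle v_n,X\rangle|$ for $n=1,2$. For $|s|\le b$, let $E_{n,s}$ be the point $E$ on the bank of $F^2$ between $RP_n$ and $RP_{n+1}$ with

$$\big(\|RP_{n+1}\|+\|RP_{n+1}-E\|\big)-\big(\|RP_n\|+\|RP_n-E\|\big)=s .$$

Along this segment the left side runs affinely between the two values $R(\|P_{n+1}\|-\|P_n\|\pm\|P_{n+1}-P_n\|)$. These have strictly opposite signs, since equality in the triangle inequality would force $g_n=g_{n+1}$. So $E_{n,s}$ exists for large $R$ and depends affinely on $s$.

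By the triangle inequality, a shortest path from $F^1$ to $E_{n,s}$ can be taken through $RP_n$ or $RP_{n+1}$. The points $-RP_n$ lie in $F^1$. Let $G_{n,s}$ be the Median function

$$2d(\cdot,E_{n,s})+d(\cdot,-RP_n)+d(\cdot,-RP_{n+1})$$

minus its value at $O$. From $2\min(x,y)=x+y-|x-y|$ we obtain $G_{n,s}=e_n-|\Delta_n-s|+|s|$ on $F^1$. Put

$$G=\sum_{n=1}^2a_n\int_{-b}^bG_{n,s}\,ds,\qquad \chi(x)=\int_{-b}^b\big(|x-s|-|s|\big)\,ds .$$

The function $\chi$ is convex and differentiable, $\chi(x)\le x^2$, and equality holds for $|x|\le b$. With $W=8b(a_1+a_2)$ we have

$$G=\sum_{n=1}^2a_n\big(2b\,e_n-\chi(\Delta_n)\big)\ \text{ on }F^1,\qquad |G|\le W\delta\ \text{ on }F. \tag{7}$$

Since $\Phi$ is positive definite, we can fix $r_0\ge W+1$ such that $D\subset B_{r_0}$ and $\Phi(X)\ge(W+1)\|X\|$ on the boundary of $B_{r_0}$.

**Lemma 4** *Let Assumption 1 hold and let $r\ge r_0$. For all sufficiently large $R$, the function $h=H+G$ has the following properties.*

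*(i) $h\ge\delta$ on $F\setminus B_{r_0}$.*

*(ii) On $B_{r_0}$ we have $h=p+z$, where $p\ge0$, $p=0$ on $D$, and $z(O)=0$. Moreover, $[z]_{B_{r_0}}\to0$ as $R\to\infty$. For the Euclidean norm, $z\to0$ in $C^4(B_{r_0})$.*

**Proof:**

(i) By (7) it suffices to show that $H\ge(W+1)\delta$ outside $B_{r_0}$. On $F^1$ this follows from (5) and the choice of $r_0$, because $H$ is convex there, $H(O)=0$ and $\delta(X)=\|X\|$. On $F^2$, the triangle inequality gives $H\ge2r\delta-2\int\|E\|\,d\omega_r$. This is at least $(W+1)\delta$ for large $R$, since $\min_{F^2}\delta\to\infty$.

(ii) By (4), (5) and (7) we may take

$$p=\sum_n a_n\big(\Delta_n^2-\chi(\Delta_n)\big),\qquad z=\sum_na_n\big(\langle v_n,\cdot\rangle^2-\Delta_n^2+2b\,e_n\big).$$

By (6), $|\Delta_n|\le b$ on $D$ for large $R$, and $[z]_{B_{r_0}}\to0$. For the Euclidean norm, $\ell_n(X)=R(|X/R-P_n|-|P_n|)$ converges on $B_{r_0}$ together with all its derivatives. □

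The following theorem approximates a function on $D$ and also controls the objective on the rest of the plane, as is needed for global efficiency.

**Theorem 1** *Let Assumption 1 hold. Let $D$ be a closed disc centred at $O$, $\varphi\in C^1(\mathbb R^2)$, $\Lambda<\min_{\partial D}\varphi$ and $\varepsilon>0$. For all sufficiently large $R$ there are a Median function $f$ for the barrier $R\mathcal B$ and a constant $c$ such that*

$$[f-c-\varphi]_D<\varepsilon\qquad\text{and}\qquad f-c>\Lambda\ \text{ on }F\setminus D. \tag{8}$$

*For the Euclidean norm, the required size of $R$ depends only on $\mathcal B$ and $D$.*

**Proof:** After changing $\varphi$ outside $D$ and decreasing $\varepsilon$, we may assume that $\varphi\ge\Lambda+2\varepsilon$ outside $D$. Fix $r\geq r_0$ such that $B_r$ contains the $2$-neighbourhood of $B_{r_0}$. In the Euclidean case, let $B_r$ also contain the disc that Lemma 3 provides for $B_{r_0}$.

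*Step 1: Continuous weights.* Lemma 2 gives a function $u=c_0+\int d(\cdot,E)\rho(E)\,dE$ with $\rho$ supported in $B_r$ and $[u-\varphi]_{B_{r_0}}<\varepsilon/3$. On all of $F$ we have $u\ge u(O)-\delta\int|\rho|$. Outside $B_{r_0}$, the function $\delta$ has a positive lower bound that does not depend on $R$. We can therefore choose $C>0$, independently of $R$, such that

$$\rho\,dE+\tfrac C2\,\omega_r\ge0\qquad\text{and}\qquad u+\tfrac C2\,\delta\ge\Lambda+\varepsilon\ \text{ on }F\setminus B_{r_0}. \tag{9}$$

Let $R$ be so large that Lemma 4 applies and $C[z]_{B_{r_0}}<\varepsilon/3$. Then $f^*=u+Ch$ satisfies

$$[f^*-\varphi]_D<2\varepsilon/3\qquad\text{and}\qquad f^*\ge\Lambda+\varepsilon\ \text{ on }F\setminus D. \tag{10}$$

Here we used Lemma 4(ii) on $B_{r_0}$, and Lemma 4(i) with (9) outside $B_{r_0}$. Up to a constant, $f^*=\int d(\cdot,E)\,d\mu(E)+CG$, where $\mu=\rho\,dE+C\omega_r$ is nonnegative and absolutely continuous.

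*Step 2: Finitely many facilities.* Partition $B_r$ into pieces of diameter at most $1/j$ and concentrate the $\mu$-mass of each piece at one of its points. Replace the integrals defining $G$ by Riemann sums of mesh at most $1/j$. This gives a Median function plus a constant, which we call $f^{(j)}$. Since $d(X,E)$ is $1$-Lipschitz in $E$ on each half-plane, $f^{(j)}\to f^*$ uniformly on $F$.

The function $\int\|X-E\|\,d\mu(E)$ is differentiable because $\mu$ is absolutely continuous. So (A) applies to its convex approximations. Fact (A) also applies to the Riemann sums for $\chi$, which in (7) are composed with the Lipschitz functions $\Delta_n$. Hence $[f^{(j)}-f^*]_D\to0$, and (8) follows from (10) for large $j$.

*Step 3: The Euclidean case.* By Lemmas 3 and 4, on $B_{r_0}$ the error $z$ coincides with a function $u_z=c_z+\int d(\cdot,E)\rho_z(E)\,dE$, where $\rho_z$ is supported in $B_r$ and $\sup|\rho_z|\to0$ as $R\to\infty$. Thus there is $R_0$, depending only on $\mathcal B$ and $D$, such that for $R\ge R_0$ Lemma 4 applies and

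$$|\rho_z|\,dE\le\tfrac12\omega_r,\qquad \int|\rho_z|\le\tfrac12 .$$

Since $u_z(O)=0$, we have $|u_z|\le\delta/2$ on $F$. So $h-u_z$ equals $p$ on $B_{r_0}$ and is at least $\delta/2$ elsewhere. By (9), $f^*=u+C(h-u_z)$ satisfies (10), and its measure $\mu=\rho\,dE+C\omega_r-C\rho_z\,dE$ is nonnegative. No further condition on $R$ is needed, and Step 2 applies as before. □

Observe that (8) remains true if finitely many facilities are added with sufficiently small positive weights. Consequently, finitely many functions obtained from Theorem 1 for the same barrier, possibly with different norms, may be assumed to have the same existing facilities with all weights positive, as required in (2).

## 3 Efficient sets in the case of three passages

In this section the criteria use either one common norm that is not a block norm, or arbitrary strictly convex norms. The latter case includes all combinations of $l_p$ norms with $1<p<\infty$. We fix a barrier $\mathcal B$ with three passages that satisfies Assumption 1 for every criterion.

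**Theorem 2** *Let $Q\ge1$, and let the criteria use a common norm that is not a block norm, or strictly convex norms. Let $S_1,\dots,S_k$, $k\geq1$, be distinct points of the plane. Let $y^1,\dots,y^k\in\mathbb R^Q$ be vectors none of which dominates another. Then there are a problem (2) with three passages and a vector $c\in\mathbb R^Q$ such that*

$$\mathcal X_E=\{S_1,\dots,S_k\}\qquad\text{and}\qquad f(S_j)=y^j+c,\quad j=1,\dots,k.$$

**Proof:** Let $D$ be a closed disc centred at $O$ with all $S_j$ in its interior. Choose disjoint closed discs $U_j$ centred at $S_j$ in the interior of $D$.

Consider one criterion and omit its index, so that the $y^j$ are numbers. Let $\Lambda=\max_jy^j$ and $\psi=\sum_jd(\cdot,S_j)$. For large $R$, $\psi=\sum_j\|\cdot-S_j\|$ on $D$. Let $\gamma_j$ be a subgradient of $\sum_{i\ne j}\|\cdot-S_i\|$ at $S_j$.

For every sign vector $\tau\in\{-1,1\}^k$, cut-off functions give $\varphi_\tau\in C^1(\mathbb R^2)$ with $\varphi_\tau\ge\Lambda+1$ outside the discs $U_j$ and

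$$\varphi_\tau(X)\ge y^j+\tau_j-\psi(S_j)-\langle\gamma_j,X-S_j\rangle\quad\text{on }U_j,$$

with equality at $S_j$. Then $\varphi_\tau+\psi\ge y^j+\tau_j+\|\cdot-S_j\|$ on $U_j$, again with equality at $S_j$.

Apply Theorem 1 to $\varphi_\tau$ with $\varepsilon=1/2$, using the same $R$ and the same facilities, including the $S_j$, for all $\tau$ and all criteria. After adding $\psi$ we obtain functions $f_\tau$, each a Median function plus a constant, such that

$$|f_\tau(S_j)-y^j-\tau_j|<\tfrac12, \tag{11}$$

$$f_\tau(X)\ge f_\tau(S_j)+\tfrac12\|X-S_j\|\ \text{ on }U_j,\qquad f_\tau>\Lambda\ \text{ on }F\setminus\textstyle\bigcup_jU_j. \tag{12}$$

By (11), each open orthant of $\mathbb R^k$ contains one of the vectors $(f_\tau(S_j)-y^j)_j$. These vectors cannot be strictly separated from $0$ by a hyperplane, so $0$ lies in their convex hull. The corresponding convex combination of the $f_\tau$ takes the value $y^j$ at $S_j$ and still satisfies (12). Without its additive constant, it is the objective function of the criterion.

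By (12), a location in $U_j\setminus\{S_j\}$ is worse than $S_j$ in every criterion. A location outside all $U_j$ is worse than $S_1$ in every criterion. Since no $S_j$ dominates another, the efficient set is $\{S_1,\dots,S_k\}$. □

With three criteria, infinite sets can be prescribed with any accuracy.

**Theorem 3** *Let $Q\ge3$ and let the norms be as in Theorem 2. Let $K\subset\mathbb R^2$ be nonempty and compact, and let $U\supset K$ be open. Then some problem (2) with three passages satisfies $K\subseteq\mathcal X_E\subseteq U$.*

**Proof:** We may assume that $U$ lies in the interior of a closed disc $D$ centred at $O$. Choose linear functions $\lambda_1,\lambda_2,\lambda_3$ such that $\max_{q\le3}\lambda_q(Z)\ge\|Z\|$ for all $Z$ and each of the given norms. Let $\lambda_q=\lambda_1$ for $q>3$, and let $m=\max_q\max_D|\lambda_q|$. Choose a nonnegative $C^1$ function $\zeta$ that vanishes on $K$ and equals $2m+2$ outside $U$.

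Apply Theorem 1 with $\varphi_q=\lambda_q+\zeta$, $\Lambda=m+1$ and $\varepsilon=1/2$. Then $f_q-c_q<m+\frac12$ on $K$ and $f_q-c_q>m+1$ outside $U$. So every location outside $U$ is dominated by every point of $K$.

If $X\in K$, $Y\in U$ and $Y\ne X$, choose $q\le 3$ maximizing $\lambda_q(Y-X)$. Then

$$f_q(Y)-f_q(X)\ge\lambda_q(Y-X)-\tfrac12\|Y-X\|>0,$$

so $Y$ does not dominate $X$. □

For Euclidean distances, the barrier can even be given in advance.

**Corollary 1** *Let all criteria use the Euclidean norm, and let $\mathcal B$ be any line barrier with at least three passages. Every point outside $L$ is the centre of an open disc $D_0$ such that the conclusions of Theorems 2 and 3 can be achieved with the barrier $\mathcal B$ whenever the points $S_j$, respectively the set $U$, lie in $D_0$.*

**Proof:** Take the point as the origin and let $D$ be the unit disc. By the last statement of Theorem 1, one value of $R$ serves all data in the interior of $D$. Divide all coordinates by $R$ and multiply all weights by $R$. □

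## 4 Block norms and the case of two passages

We first show that block norms must be excluded. Small instances of the underlying linear dependencies are familiar from interpolation with the $l_1$ distance [4].

**Theorem 4** *Fix a block norm and integers $Q,N\ge1$. There is a nonempty finite set that is not the efficient set of any problem (2) with this norm, $Q$ criteria and at most $N$ passages.*

**Proof:** Let $\Gamma$ be the finite set of gradients of the norm. Let $u_1,\dots,u_k$ represent the directions orthogonal to the nonzero differences of elements of $\Gamma$. These include all directions along which the norm is not differentiable, and $k\ge2$. Let $V$ be the space of functions of the form $\sum_i\psi_i(\det(X,u_i))$ with arbitrary $\psi_i$. It contains the affine functions and, by (3), all translates of the norm.

Given a barrier, draw $L$ and the lines through the passages in the directions $u_i$. These at most $m=kN+1$ lines divide $F^1$ and $F^2$ into closed cells. On each cell, every function $\|X-P_n\|$ is affine with gradient in $\Gamma$.

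For a facility $E$ on the opposite side, let $b_n=\|X-P_n\|+\|P_n-E\|$. The $b_n$ are consecutive values of a convex function on $L$. Hence the negative differences $b_{n+1}-b_n$ come first, and

$$d(X,E)=b_1+\sum_n\min(0,\,b_{n+1}-b_n).$$

It follows that on each cell every Median function coincides with an element of $V$.

Let $Z=\{\sum_it_iu_i: t_i\in\{1,\dots,j\}\}$, where the lengths of the $u_i$ are chosen generically so that $|Z|=j^k$. Each function $\det(\cdot,u_i)$ takes at most $j^{k-1}$ values on $Z$. So the restriction of $V$ to $Z$ has dimension at most $kj^{k-1}$.

We now count as $j\to\infty$. An oriented line splits $Z$ into the points to its left, on it and to its right in only polynomially many ways. The same is therefore true for $m$ lines. Fix such a splitting, and consider the at most $2j^k$ locations given by the points of $Z$, where points of $L$ are listed on both banks.

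These locations fall into at most $2\cdot3^m$ groups according to their half-plane and their position relative to the lines. Each group lies in one closed cell. Thus the values of a Median function at these locations form a vector in a fixed space of dimension at most $2\cdot3^mkj^{k-1}$.

On a space of dimension $\nu$, a family of $l$ linear functions has at most $(2l+1)^\nu$ sign patterns. We apply this to the pairwise differences of the values. It follows that the splitting and the $Q$ orderings of the locations by $f_1,\dots,f_Q$ can be chosen in at most

$$2^{O(j^{k-1}\log j)} \tag{13}$$

ways.

If the efficient set lies in $Z$, it consists of those locations that are not dominated within $Z$. It is then determined by the splitting and the orderings. For large $j$, the number (13) is smaller than the number $2^{j^k}-1$ of nonempty subsets of $Z$. □

With two passages, some convexity survives for every norm.

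**Theorem 5** *Fix any norm and a line barrier with at most two passages.*

*(a) For every $Y\notin L$ there is a direction $e\neq 0$ such that every Median function satisfies $f(Y+te)+f(Y-te)\ge2f(Y)$ whenever $Y\pm te$ lie in the same half-plane as $Y$.*

*(b) Every disc contains a two-point set that is not the efficient set of any problem (2) with this barrier and this norm in all criteria.*

**Proof:** If $N=1$, let $P_2=P_1$.

(a) Let $\gamma_n$ be a subgradient of $\|\cdot-P_n\|$ at $Y$, and let $e$ be orthogonal to $\gamma_1-\gamma_2$. For a facility $E$ on the opposite side, (1) gives $d(Y\pm te,E)\ge d(Y,E)\pm t\langle\gamma_1,e\rangle$. The remaining terms of $f$ are convex on the half-plane.

(b) The disc contains a smaller disc within an open half-plane. There the continuous function $\|\cdot-P_1\|-\|\cdot-P_2\|$ takes the same value at two distinct points $X$ and $Y$. For each facility on the opposite side, some passage is then optimal from both points.

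Routing through these passages gives convex majorants of the $f_q$ on the half-plane that are exact at $X$ and $Y$. So the midpoint $Z$ satisfies $f(Z)\le\frac12(f(X)+f(Y))$ componentwise. If $\mathcal X_E=\{X,Y\}$, then $Z$ is dominated by one of these points, say $X$. But then $X$ dominates $Y$, a contradiction. □

Theorem 5(b) shows that the number of passages in Corollary 1 cannot be reduced. For the objective functions we obtain a complete classification.

**Corollary 2** *Fix a norm, a number $N\ge1$ and a closed disc $D$. Consider all functions $f+c$, where $c$ is a constant and $f$ is a Median function for some line barrier with $N$ passages. They approximate every continuous function uniformly on $D$ if and only if $N\ge3$ and the norm is not a block norm.*

**Proof:** Sufficiency follows from Theorem 1, since further passages can be placed beyond $P_3$.

For a block norm, scale the set $Z$ from the proof of Theorem 4 to fit into $D$. Approximation of all continuous functions would produce all $|Z|!$ strict orderings of $Z$. This contradicts (13) for large $j$.

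Now let $N\le2$ and let $D$ have radius $3\varrho$. For any barrier, $D$ contains a closed disc of radius $\varrho$ within an open half-plane. Apply Theorem 5(a) at its centre with $|te|=\varrho$. The corresponding second difference of $-|X|^2$ is $-2\varrho^2$, so this function cannot be approximated with an error below $\varrho^2/2$. □

## 5 Example

Consider the Euclidean norm and the line $x=-1$ with the passages $P_1=(-1,\sqrt3)$, $P_2=(-1,0)$ and $P_3=(-1,-\sqrt3)$. At the origin,

$$v_1=-\tfrac12(1,\sqrt3),\qquad v_2=\tfrac12(1,-\sqrt3),\qquad \langle v_1,X\rangle^2+\langle v_2,X\rangle^2=\tfrac12(x^2+3y^2).$$

Thus the functions $G_{n,s}$ can produce a negative definite quadratic form in the limit $R\to\infty$. If $P_2$ is closed, only the vector $g_3-g_1=(0,-\sqrt3)$ remains, and the same construction gives concavity in $y$ alone.

Let $D_0$ be the disc around the origin given by Corollary 1. Choose any $k$ points in $D_0$, number them in any order, and let $y^j=(j,-j^2)$. Then some bi-criteria problem has exactly these points as its efficient solutions. They appear along the nondominated set in the chosen order. Since the vectors $y^j$ lie on a strictly concave curve, only the first and the last point minimize a weighted sum of the criteria.

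Next let $K$ consist of $k$ disjoint circles in $D_0$, and let $U$ consist of disjoint thin annuli around them. Then some problem with three criteria and the same barrier has an efficient set with at least $k$ components and at least $k$ holes.

## 6 Conclusions

This paper determines when every finite set is the efficient set of a Median Problem with a line barrier and a bounded number of passages. For a common norm and a fixed number of criteria, this is the case exactly when the norm is not a block norm, and then three passages suffice. For these norms, the decomposition into convex subproblems places no restriction on the shape of a finite efficient set or on the trade-offs between its points. Any such restriction must involve further data, for example the number of existing facilities.

Two questions remain open. First, our proofs give no bound on the number of existing facilities needed for a given set. Second, three passages are necessary in Corollaries 1 and 2, but we have not shown that they are necessary in Theorem 2, where the barrier may depend on the prescribed points.

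## 7 Appendix

In this section we prove Lemma 3. All constants depend only on $B$, and $\nabla^2$ denotes the Laplacian.

Extend $z$ to a $C^4$ function $\bar z$ supported in a fixed disc, with $\|\bar z\|_{C^4}\le C\|z\|_{C^4(B)}$. Define

$$\rho=-\frac1{4\pi^2}\,\frac1{|\cdot|}*(\nabla^2)^2\bar z .$$

This function is bounded by $C\|z\|_{C^4(B)}$. Away from the support of $\bar z$ we may integrate by parts and use $(\nabla^2)^2|X|^{-1}=9|X|^{-5}$. This gives

$$|\rho(E)|\le C\|z\|_{C^4(B)}(1+|E|)^{-5}. \tag{14}$$

In particular, $T\rho$ is well defined.

The Fourier transform of $1/|X|$ in the plane is $2\pi/|\xi|$ [15, Chapter V]. Hence the transform of $\rho$ is $-|\xi|^3/(2\pi)$ times that of $\bar z$. Therefore $\int\rho=0$ and

$$\nabla^2T\rho=\frac1{|\cdot|}*\rho=\nabla^2\bar z .$$

The gradient of $T\rho$ tends to zero at infinity because $\int\rho=0$. By Liouville's theorem, the harmonic function $T\rho-\bar z$ is constant.

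Let $B'$ be the disc of radius $t$ about $O$, and split $\rho=\rho'+\rho''$ into its parts inside and outside $B'$. For large $t$, the derivatives of $|X-E|$ of orders one to four are uniformly bounded for $X\in B$ and $E\notin B'$. By (14), the function $z_1=T\rho''-T\rho''(O)$ satisfies

$$\|z_1\|_{C^4(B)}\le Ct^{-3}\|z\|_{C^4(B)}.$$

Fix $t$ with $Ct^{-3}\le1/2$. On $B$ we then have $z=T\rho'+c+z_1$, and the norm of $z_1$ is at most half that of $z$. Repeating the construction with $z_1$ and summing the resulting geometric series of densities proves the lemma. □
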